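# Leave-Zero-Out Validation: Exactly Unbiased Estimation of the Output Power of Shrinkage MVDR Beamformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LOOCV) scores a minimum variance distortionless response (MVDR) beamformer trained on $L-1$ snapshots, although the beamformer put to use is trained on all $L$. This paper asks whether the latter can be scored without bias, with no snapshot left out. For Gaussian data of dimension $N$ with unknown covariance matrix, we show that this is possible if and only if $L\ge N$. For complex data the estimator is an explicit, nonnegative double integral of a ratio of characteristic polynomials. It has minimum variance among unbiased estimators, and it extends to every training size larger than $L$. When $L<N$, it has a one-sided bias with an explicit exponential bound. The same threshold holds for real data, and hence for ridge regression with Gaussian random design. Above the threshold, smooth data-driven shrinkage rules also admit exactly unbiased scores.

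## I. Introduction

The MVDR beamformer [1] suppresses interference while passing the signal of interest unchanged. Its weights are computed from an estimated covariance matrix (CM). With few snapshots, the sample covariance matrix (SCM) is usually shrunk toward a target, which gives the shrinkage SCM ($\mathrm S^2$CM). To choose the shrinkage factor, or to report the resulting performance, one must estimate the disturbance power at the output for a new snapshot.

In [2], Mestre and Lagunas derive a consistent estimate of this power by random matrix theory. In [3], Xie, He, Tong, Li and Xi estimate it by LOOCV. They also derive an asymptotic estimator (AE) that recovers the criterion of [2]. Neither criterion is exact at finite sample size: the AE rests on a large-system approximation, and LOOCV is unbiased for a beamformer with one snapshot fewer. That snapshot matters when training data are scarce. For the unloaded beamformer with $N=20$ and $L=22$, LOOCV overstates the mean output power by 43%.

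Exact answers are known without shrinkage. They follow from the laws in [4], [5], and their regression counterparts are studied in [6], [7]. These results use an affine invariance that shrinkage destroys; see the survey [8]. Stein's unbiased risk estimate [9] allows shrinkage, but it measures the error at the training inputs. For new inputs with unknown CM, the standard tools are LOOCV and generalized cross-validation (GCV) [10]. In [11], both are shown to be uniformly consistent for ridge regression, and quantitative error bounds for GCV are given in [12], [13]. All of these results leave an error term. To our knowledge, the existence of an exactly unbiased estimator has not been examined.

This paper settles that question. The main results are the following.

- For $L\ge N$ we construct a *leave-zero-out* (LZO) estimator of the mean output power. It is exactly unbiased for every CM, steering vector, target and shrinkage factor, and it is the best unbiased estimator under every convex loss. A companion formula predicts the output power for any larger training set.
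- For $L<N$ we prove that no unbiased estimator exists, and we bound the bias of the LZO estimator.
- We show that the LZO estimator is close to the AE on every data set with many residual degrees of freedom. Removing the bias therefore does not make the estimate erratic.
- We extend the existence result to smooth tuning rules, establish the same threshold for real data, and show that an unknown texture law makes the task impossible.

Section II states the problem. Section III treats complex Gaussian data, and Section IV gives the extensions. Section V contains examples, and Section VI concludes.

## II. Problem Formulation

### A. Mathematical Model

Let $\mathbf x_1,\mathbf x_2,\ldots$ be independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors of length $N\ge2$, where $\mathbf R\succ0$ is unknown and otherwise arbitrary. We observe $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_L]$. The steering vector $\mathbf s\ne\mathbf 0$ and the target $\mathbf T\succ0$ are known. With $\mathbf W_n=\sum_{l\le n}\mathbf x_l\mathbf x_l^H$ and a loading $\lambda>0$, the beamformer and its mean output power are

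$$
\mathbf w_n(\lambda)=\frac{(\mathbf W_n+\lambda\mathbf T)^{-1}\mathbf s}{\mathbf s^H(\mathbf W_n+\lambda\mathbf T)^{-1}\mathbf s},
\qquad
P_n(\lambda)=\mathbb E\left[\mathbf w_n^H\mathbf R\mathbf w_n\right].
\tag{1}
$$

The $\mathrm S^2$CM with shrinkage factor $\rho$ corresponds to $\lambda=n\rho/(1-\rho)$. A function of $\mathbf X$ is *unbiased* for $P_M(\lambda)$ if it is integrable and has this mean for every $\mathbf R\succ0$. The case of main interest is $M=L$.

### B. Existing Criteria

Define

$$
\boldsymbol\Pi=\mathbf T^{-1}-\frac{\mathbf T^{-1}\mathbf s\mathbf s^H\mathbf T^{-1}}{\mathbf s^H\mathbf T^{-1}\mathbf s},\qquad
\mathbf K=\mathbf X^H\boldsymbol\Pi\mathbf X,\qquad
\mathbf d=\frac{\mathbf X^H\mathbf T^{-1}\mathbf s}{\mathbf s^H\mathbf T^{-1}\mathbf s},
\tag{2}
$$

and let $\mathbf G=(\mathbf K+\lambda\mathbf I)^{-1}$. In sidelobe-canceller form, (1) is a ridge regression with response $\mathbf d$ and Gram matrix $\mathbf K$. The vector of training outputs is $\mathbf r=\mathbf X^H\mathbf w_L=\lambda\mathbf G\mathbf d$. The number of residual degrees of freedom is $\gamma=\lambda\operatorname{Tr}\mathbf G$.

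In this notation, the criteria of [3] are

$$
\mathcal J_{\rm CV}(\lambda)=\frac1L\sum_{l=1}^L\frac{|[\mathbf G\mathbf d]_l|^2}{G_{ll}^2},
\qquad
\mathcal J_{\rm AE}(\lambda)=\frac{L\|\mathbf r\|^2}{\gamma^2}.
\tag{3}
$$

Here $\mathcal J_{\rm AE}$ is the form obtained by averaging the $G_{ll}$, which coincides with GCV. Dropping one further term, which lowers $\gamma$ by less than one, gives the criterion of [2]. By construction, $\mathbb E\mathcal J_{\rm CV}(\lambda)=P_{L-1}(\lambda)$.

## III. Leave-Zero-Out Validation: Complex Gaussian Distribution

### A. The LZO Estimator

For $\nu\ge0$ and $\mu>0$, let

$$
Q(\nu,\mu)=\frac{\mathbf d^H\operatorname{adj}(\mathbf K+\nu\mathbf I)\,(\mathbf K+\mu\mathbf I)^{-1}\mathbf d}{\det(\mathbf K+\mu\mathbf I)},
\tag{4}
$$

where $\operatorname{adj}$ denotes the adjugate. The LZO estimator integrates $Q$ over one loading below $\lambda$ and one above it:

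$$
\boxed{\;\widehat P_L(\lambda)=L\int_0^\lambda\!\!\int_\lambda^\infty Q(\nu,\mu)\,d\mu\,d\nu.\;}
\tag{5}
$$

For a larger training size $M=L+m$ with $m\ge1$, define from the same $L$ snapshots

$$
\widehat P_M(\lambda)=M\int_0^\lambda\frac{(\lambda-\nu)^m}{m!}\,
\left[(-\partial_\mu)^{m-1}Q(\nu,\mu)\right]_{\mu=\lambda}d\nu .
\tag{6}
$$

**Proposition 1.** *Let $M\ge L\ge N$ and $\lambda>0$. Then $\widehat P_M(\lambda)$ is a nonnegative function of the SCM, and*

$$
\mathbb E\widehat P_M(\lambda)=P_M(\lambda)\quad\text{for every }\mathbf R\succ0 .
$$

*Up to null sets, it is the only function of the SCM with this mean. If $U$ is any unbiased estimator and $\ell$ is convex, then*

$$
\mathbb E\,\ell(\widehat P_M-P_M)\le\mathbb E\,\ell(U-P_M).
$$

*For $M=L$, this inequality also holds with $P_M$ replaced by the realized power $\mathbf w_L^H\mathbf R\mathbf w_L$.*

*Proof:* See Appendix A. ∎

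The double integral separates in the eigenbasis of $\mathbf K$. Write $\mathbf K=\sum_{i=1}^L\xi_i\mathbf u_i\mathbf u_i^H$ and $g_i=\lambda/(\lambda+\xi_i)$, so that $\gamma=\sum_ig_i$. The substitutions $\nu=\lambda(1-t)$ and $\mu=\lambda(1+t)$ give

$$
\widehat P_L(\lambda)=L\sum_{i=1}^L a_ib_i\,|\mathbf u_i^H\mathbf r|^2,
\tag{7}
$$

where

$$
a_i=\int_0^1\prod_{k\ne i}(1-tg_k)\,dt,\qquad
b_i=\int_0^\infty\frac{dt}{(1+tg_i)\prod_k(1+tg_k)} .
$$

After one eigendecomposition, each quadrature node costs $\mathcal O(L)$ operations for all $i$ together.

> **Algorithm 1: The $\mathrm S^2$CM-LZO Estimator**
> 1. Form $\mathbf K$ and $\mathbf d$ by (2), and diagonalize $\mathbf K$.
> 2. Evaluate (7) at $\lambda=L\rho/(1-\rho)$ for each candidate $\rho$.
> 3. Return the $\mathrm S^2$CM with the minimizing $\rho$.

### B. Fewer Snapshots Than Sensors

Let $\sigma_1\ge\cdots\ge\sigma_{N-1}>0$ be the nonzero eigenvalues of $\boldsymbol\Pi\mathbf R$, and let $\eta_r=\sum_{i>r}\sigma_i$.

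**Proposition 2.** *Let $1\le L<N$ and $\lambda>0$.*

*(a) For every $M\ge L$, there is no unbiased estimator of $P_M(\lambda)$.*

*(b) For every integer $0\le r<L$,*

$$
0\le1-\frac{\mathbb E\widehat P_L(\lambda)}{P_L(\lambda)}\le\left(1+\frac{\lambda}{\eta_r}\right)^{-(L-r)} .
\tag{8}
$$

*Proof:* See Appendix B. ∎

The bound (8) ignores the $r$ largest eigenvalues, so it is unaffected by the powers of $r$ strong interferers.

For $M<L$, a held-out snapshot gives an unbiased estimator of $P_M$. Propositions 1 and 2 therefore cover all remaining cases.

**Corollary 1.** *The power $P_M(\lambda)$ has an unbiased estimator based on $L$ snapshots if and only if $L\ge\min(M+1,N)$.*

### C. Relation to the Asymptotic Estimator

**Proposition 3.** *For every data set and every $\lambda$ with $\gamma>1$,*

$$
(1-1/\gamma)\,\mathcal J_{\rm AE}(\lambda)\le\widehat P_L(\lambda)\le(1-1/\gamma)^{-1}\mathcal J_{\rm AE}(\lambda).
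$$

*Proof:* Let $g\in[0,1]$. Then $(1-t)^g\le1-tg\le e^{-tg}$ for $0\le t\le1$, and $(1+t)^g\le1+tg\le e^{tg}$ for $t\ge0$. Hence

$$
\frac1{(\gamma+1-g_i)(\gamma+g_i)}\le a_ib_i\le\frac1{(\gamma-g_i)(\gamma+g_i-1)} .
$$

The left denominator is at most $(\gamma+\frac12)^2$, and the right one is at least $\gamma(\gamma-1)$. The claim follows from (7) and $(1+\frac1{2\gamma})^{-2}\ge1-1/\gamma$. ∎

Since $\operatorname{rank}\mathbf K\le N-1$, we have $\gamma\ge L-N+1$. For $L>N$, the relative difference between the two criteria is thus at most $1/(L-N)$, simultaneously for all $\lambda$. Any relative-error guarantee for GCV carries over to (5) with this additional error.

## IV. Extensions: Tuning Rules, Real Data and Compound Gaussian Distribution

### A. Smooth Tuning Rules

Proposition 1 concerns a fixed loading. The next result covers data-driven loadings, at the price of a less convenient formula.

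Set $\omega=1$ for complex data and $\omega=1/2$ for real data. On Hermitian (or real symmetric) matrices $\mathbf S$ of a given size, let $\mathcal D$ be the constant-coefficient differential operator defined by

$$
\mathcal D\,e^{-\operatorname{Tr}(\mathbf S\mathbf W)}=\det(\mathbf W)\,e^{-\operatorname{Tr}(\mathbf S\mathbf W)} .
\tag{9}
$$

Up to sign, this is Cayley's operator. Its use to shift the exponent of Wishart-type integrals is classical [14].

Let $M=L+m$ with $m\ge1$ and $L\ge N$. Split $\mathbf X=[\mathbf X_1,\mathbf X_2]$ with $\mathbf X_1$ square. Let $\mathbf V$ be uniform among $N\times(N+m/\omega)$ matrices with orthonormal rows. For a function $f$ of $M$ snapshots and small $\mathbf S$, put

$$
\Phi(\mathbf S)=\det(\mathbf I+\mathbf S/\omega)^{-\omega N}\,
\mathbb E_{\mathbf V}f\big([\mathbf X_2,\ \mathbf X_1(\mathbf I+\mathbf S/\omega)^{-1/2}\mathbf V]\big),
$$

where $f$ ignores any surplus columns. Let $C_m=\mathbb E|\det\mathbf Z|^{2m}$ for a standard Gaussian $N\times N$ matrix $\mathbf Z$.

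**Proposition 4.** *Suppose that $f$ is smooth, and that $f$ and each of its derivatives grow at most polynomially. Then $\mathcal D^m\Phi(\mathbf 0)/C_m$ is unbiased for $\mathbb Ef(\mathbf x_1,\ldots,\mathbf x_M)$.*

*Proof:* Let $\mathbf A=\mathbf X_1^H\mathbf R^{-1}\mathbf X_1$. For $n\ge N$, the density of $\mathbf W_n$ is proportional to

$$
\det(\mathbf W)^{\omega(n-N+1)-1}e^{-\omega\operatorname{Tr}(\mathbf R^{-1}\mathbf W)}.
$$

Weighting the law of $\mathbf X_1$ by $\det(\mathbf A)^m/C_m$ therefore gives $\mathbf X_1\mathbf X_1^H$ the law of $\mathbf W_{N+m/\omega}$. By rotational invariance, $\mathbf X_1\mathbf V$ then consists of $N+m/\omega$ independent Gaussian snapshots. Thus

$$
\mathbb E[\det(\mathbf A)^m\Phi(\mathbf 0)]=C_m\,\mathbb Ef .
$$

A linear change of variables in $\mathbf X_1$ gives $\mathbb E\Phi(\mathbf S)=\mathbb E[e^{-\operatorname{Tr}(\mathbf S\mathbf A)}\Phi(\mathbf 0)]$. Apply $\mathcal D^m$ at $\mathbf S=\mathbf 0$. The growth assumption justifies differentiation under the expectation. ∎

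Taking $f=|\mathbf w(\mathbf X)^H\mathbf x_{L+1}|^2$ scores any beamformer with the stated smoothness, including the effect of its tuning. One example chooses the loading by averaging a finite grid $\{\lambda_i\}$ with weights proportional to $\exp(-c\,\mathcal J_{\rm CV}(\lambda_i))$.

### B. Real Data

For real Gaussian data, (1) describes a shrinkage minimum-variance portfolio. With $\mathbf T=\mathbf I$ and $\mathbf s$ the first coordinate vector, $P_L(\lambda)$ is also the prediction risk of ridge regression on $N-1$ Gaussian covariates. The covariance, the coefficients and the noise level are all unknown.

**Proposition 5.** *Let the snapshots be real Gaussian, with $\mathbf s$ and $\mathbf T$ real, and let $\lambda>0$.*

*(a) The power $P_L(\lambda)$ has an unbiased estimator if and only if $L\ge N$.*

*(b) If $L\ge N+2$ and $Q$ is computed from any fixed $L-2$ of the snapshots, then*

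$$
(L-1)\int_0^\lambda(\lambda-\nu)\,Q(\nu,\lambda)\,d\nu
\tag{10}
$$

*is unbiased for $P_L(\lambda)$.*

*Proof:* See Appendix C. ∎

Expression (10) is (6) with $m=1$, applied to $L-2$ snapshots. The same formula thus looks one snapshot ahead for complex data and two snapshots ahead for real data.

### C. Compound Gaussian Data

Now let the snapshots be $\sqrt{\tau_l}\,\mathbf x_l$, with $\mathbf x_l$ complex Gaussian. The textures $\tau_l>0$ are i.i.d., have finite mean, and are independent of the $\mathbf x_l$. The mean output power is $\mathbb E(\tau)\,\mathbb E[\mathbf w^H\mathbf R\mathbf w]$.

**Proposition 6.** *For every $L\ge1$ and $\lambda>0$, no estimator of the mean output power of the $\mathrm S^2$CM beamformer is unbiased for all $\mathbf R$ and all texture laws.*

*Proof:* See Appendix D. ∎

### D. Remarks

*Remark 1:* LOOCV can also be improved as an estimator of its own mean. For complex Gaussian data, any $N$ and $L\ge2$, the proof of Lemma 2 shows that

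$$
\mathbb E[\mathcal J_{\rm CV}(\lambda)\mid\mathbf W_L]=(L-1)\int_0^\infty t\,Q(\lambda,\lambda+t)\,dt .
$$

This is the minimum-variance unbiased estimator of $P_{L-1}(\lambda)$.

*Remark 2:* The quantity $(\mathbb E\mathcal J_{\rm CV})^2$ is the mean of a smooth function of $2L$ snapshots. By Proposition 4, the variance of $\mathcal J_{\rm CV}$ has an unbiased estimator for Gaussian data with $L\ge N$. This contrasts with the distribution-free setting of [15].

*Remark 3:* Proposition 1 makes the curve in Algorithm 1 unbiased at each point. It does not make the minimum of that curve unbiased, and we do not claim that the selected loading always outperforms the LOOCV choice. Proposition 4 does not cover discontinuous selection rules.

## V. Examples

The values below come from exact formulas rather than simulation.

### A. Vanishing Loading

Let $L>N$, $k=L-N+1$ and $P_\star=1/(\mathbf s^H\mathbf R^{-1}\mathbf s)$. As $\lambda\to0$, (7) tends to $L\|\mathbf r\|^2/k^2$, with $\mathbb E\|\mathbf r\|^2=kP_\star$. Its mean is the classical value $LP_\star/k$.

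The corresponding means are $(L-1)P_\star/(k-1)$ for LOOCV and $LkP_\star/(k-1)^2$ for the criterion of [2]. For $N=20$ and $L=22$, the three values are $7.33P_\star$, $10.5P_\star$ and $16.5P_\star$. In this limit, $\mathcal J_{\rm AE}$ in (3) agrees with the LZO estimator.

### B. Positive Loading

Let $N=L=2$, $\mathbf R=\mathbf T=\mathbf I$, $\mathbf s=(1,0)^T$ and $\lambda=1$. The nonzero eigenvalue $\xi$ of $\mathbf K$ has density $\xi e^{-\xi}$. Put $\delta=\int_0^\infty e^{-x}(1+x)^{-1}dx$. Directly from (1),

$$
P_2(1)=1+\mathbb E\frac{\xi}{(1+\xi)^2}=3-3\delta\approx1.2110 .
$$

Averaging (7) over $\mathbf d$ gives $2+(1+\xi)^{-1}-2\xi^{-1}\ln(1+\xi)$, whose mean is again $3-3\delta$. The means of $\mathcal J_{\rm CV}$ and $\mathcal J_{\rm AE}$ are approximately $1.1927$ and $1.2266$.

### C. Low Sample Support

Take $N=40$, $\mathbf T=\mathbf I$ and nine interferers in unit white noise, as in the simulations of [3]. Then $\eta_9=30$. Let $L=20$ and load the SCM 10 dB above the noise, so that $\lambda=200$.

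No exactly unbiased estimator exists for these dimensions. By (8), however, the relative bias of (5) is at most $(23/3)^{-11}<2\times10^{-10}$, for all directions and powers of the interferers.

## VI. Conclusion

The mean output power of a shrinkage MVDR beamformer can be estimated without bias from its own Gaussian training data exactly when there are at least as many snapshots as sensors. For complex data, the best such estimator is the explicit integral (5), whose bias remains controlled below the threshold. Two questions are left open. One is whether the shrinkage Tyler beamformer admits an exact score under unknown textures. The other is whether the best unbiased estimator for real data has an equally simple form.

## Appendix A: Proof of Proposition 1

We may take $\mathbf T=\mathbf I$ and $\mathbf s=\mathbf e_1$. This follows by whitening with $\mathbf T^{-1/2}$, rotating, and rescaling $\mathbf s$. The last step multiplies $P_n$ and $Q$ by the same constant.

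Let $p=N-1$ and $\sigma_0=0$. Diagonalizing the CM of the last $p$ coordinates gives

$$
\mathbf K=\sum_{j=0}^p\sigma_j\mathbf z_j\mathbf z_j^H,\qquad
\mathbf d=\sum_{j=0}^p\beta_j\mathbf z_j .
$$

Here the $\mathbf z_j$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_L)$ vectors, the $\beta_j$ depend only on $\mathbf R$, and $|\beta_0|^2\sigma_1\cdots\sigma_p=\det\mathbf R$. Define

$$
q_j(x)=\prod_{i\ne j}(1+\sigma_ix)=\sum_kq_{j,k}x^k,
$$

$$
A_{j,n}(\nu)=\sum_{k=0}^nq_{j,k}\frac{\nu^{n-k}}{(n-k)!},\qquad
B_{j,n}(\mu)=\int_0^\infty\frac{x^{n-1}e^{-\mu x}}{q_j(x)(1+\sigma_jx)^2}\,dx .
$$

We first show that each component of $\mathbb EQ$ is a function of $\nu$ times a function of $\mu$. The two integrals in (5) then shift the indices of these factors separately. Representing an inverse determinant by a Gaussian integral, as we do next, is standard in random matrix theory [16].

**Lemma 1.** *For all $L\ge1$, $\nu\ge0$ and $\mu>0$,*

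$$
\mathbb EQ(\nu,\mu)=\sum_{j=0}^p|\beta_j|^2A_{j,L-1}(\nu)\,B_{j,L+1}(\mu).
$$

*Proof:* The variable $Q$ is bounded by a polynomial in the data, so it is integrable. Multiplying one $\mathbf z_j$ by a phase leaves $\mathbf K$ and the joint law unchanged. The cross terms in $\mathbf d$ therefore have mean zero, and it suffices to treat $\mathbf d=\mathbf z_j$.

Let $\mathbf K_j=\mathbf K-\sigma_j\mathbf z_j\mathbf z_j^H$. The rank-one update formulas for the inverse and the determinant give

$$
\mathbf z_j^H\operatorname{adj}(\mathbf K+\nu\mathbf I)=\mathbf z_j^H\operatorname{adj}(\mathbf K_j+\nu\mathbf I).
$$

We also have

$$
\frac{(\mathbf K+\mu\mathbf I)^{-1}}{\det(\mathbf K+\mu\mathbf I)}
=\pi^{-L}\int_{\mathbb C^L}\mathbf a\mathbf a^He^{-\mathbf a^H(\mathbf K+\mu\mathbf I)\mathbf a}\,d\mathbf a .
$$

Insert both identities in (4) and take the expectation inside the integral. By unitary invariance, the integrand depends only on $x=\|\mathbf a\|^2$. Choosing $\mathbf a=\sqrt x\,\mathbf e_1$ yields

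$$
\int_0^\infty\frac{x^Le^{-\mu x}}{(L-1)!}\,
\mathbb E\Big[\sum_l\bar z_{jl}z_{j1}\,[\operatorname{adj}(\mathbf K_j+\nu\mathbf I)]_{l1}\,e^{-x\sum_i\sigma_i|z_{i1}|^2}\Big]dx .
$$

Averaging over $\mathbf z_j$ removes the terms with $l\ne1$ and produces the factor $(1+\sigma_jx)^{-2}$. The $(1,1)$ cofactor does not involve any $z_{i1}$, so the remaining exponentials contribute $1/q_j(x)$.

By the Cauchy–Binet formula, each $k\times k$ principal minor of $\mathbf K_j$ has mean $k!\,q_{j,k}$. The mean of the cofactor is thus

$$
\sum_{k=0}^{L-1}\binom{L-1}kk!\,q_{j,k}\,\nu^{L-1-k}=(L-1)!\,A_{j,L-1}(\nu).
$$

Multiplying these factors proves the lemma. ∎

The next formula serves only as a tool. It can also be derived from the known law of the output signal-to-interference ratio of an optimum combiner [17]. Our proof averages over rotations, as is done for a different purpose in [18].

**Lemma 2.** *For all $n\ge1$,*

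$$
P_n(\lambda)=n\sum_{j=0}^p|\beta_j|^2A_{j,n}(\lambda)\,B_{j,n}(\lambda).
$$

*Proof:* Take $L=n+1$. Conditionally on $\mathbf W_L$, the law of $\mathbf X$ is invariant under right multiplication by unitary matrices. By (3),

$$
\mathbb E[\mathcal J_{\rm CV}\mid\mathbf W_L]=\mathbb E_{\mathbf u}\frac{|\mathbf u^H\mathbf G\mathbf d|^2}{(\mathbf u^H\mathbf G\mathbf u)^2},
$$

where $\mathbf u$ is uniform on the unit sphere of $\mathbb C^L$.

The ratio is homogeneous of degree $-2$ in $\mathbf u$, and $\mathbb E\|\mathbf z\|^{-2}=1/n$ for $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$. Using $y^{-2}=\int_0^\infty te^{-ty}dt$, the right side becomes

$$
n\int_0^\infty t\,\mathbb E_{\mathbf z}\big[|\mathbf z^H\mathbf G\mathbf d|^2e^{-t\mathbf z^H\mathbf G\mathbf z}\big]dt
=n\int_0^\infty t\,Q(\lambda,\lambda+t)\,dt .
$$

Now take expectations, and use Lemma 1 and $\int_0^\infty tB_{j,n+2}(\lambda+t)\,dt=B_{j,n}(\lambda)$. ∎

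We can now prove Proposition 1. In the eigenbasis of $\mathbf K$,

$$
Q(\nu,\mu)=\sum_i|\mathbf u_i^H\mathbf d|^2\frac{\prod_{k\ne i}(\xi_k+\nu)}{(\xi_i+\mu)\prod_k(\xi_k+\mu)} .
$$

Hence $(-\partial_\mu)^kQ\ge0$ for all $k\ge0$, and $\widehat P_M\ge0$. These derivatives are bounded by polynomials in the data, locally uniformly in $(\nu,\mu)$. Together with Tonelli's theorem, this lets us move the expectation inside (5) and (6).

For $M=L+m$ we have

$$
\int_0^\lambda\frac{(\lambda-\nu)^m}{m!}A_{j,L-1}(\nu)\,d\nu=\sum_{k=0}^{L-1}q_{j,k}\frac{\lambda^{M-k}}{(M-k)!}.
$$

Moreover, $\int_\lambda^\infty B_{j,L+1}(\mu)\,d\mu=B_{j,L}(\lambda)$, and $(-\partial_\mu)^{m-1}B_{j,L+1}=B_{j,M}$ for $m\ge1$. Lemmas 1 and 2 then give, for every $N$ and every $M\ge L$,

$$
\Delta(\mathbf R):=P_M-\mathbb E\widehat P_M
=M\sum_j|\beta_j|^2B_{j,M}(\lambda)\sum_{k=L}^Mq_{j,k}\frac{\lambda^{M-k}}{(M-k)!}.
\tag{11}
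$$

Since $\deg q_j\le N-1$, this vanishes when $L\ge N$.

Finally, $Q$ is unchanged when $\mathbf X$ is multiplied on the right by a unitary matrix, so it is a function of $\mathbf W_L$. This matrix is the natural statistic of a full-rank exponential family, and is therefore complete and sufficient [19]. Thus $\mathbb E[U\mid\mathbf W_L]=\widehat P_M$ for every unbiased $U$, which gives uniqueness. Both risk inequalities follow from the conditional Jensen inequality, because $\mathbf w_L$ is also a function of $\mathbf W_L$. ∎

## Appendix B: Proof of Proposition 2

The obstruction is that $L$ snapshots cannot span $L+1$ dimensions. For $\mathbf R_1\succ0$ of size $L+1$ and $t>0$, put $\mathbf R_t=\operatorname{diag}(t\mathbf R_1,\,t^2\mathbf I_{N-L-1})$.

**Lemma 3.** *Let $L<N$, with real or complex data. Suppose that a function $F$ satisfies $t^{-L-1}F(\mathbf R_t)\to c\det\mathbf R_1$ as $t\to0$, locally uniformly in $\mathbf R_1$, with $c\ne0$. Then $F$ has no unbiased estimator based on $L$ snapshots.*

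*Proof:* Suppose that one exists. Average it over the last $N-L-1$ rows of $\mathbf X$, which are independent of the other rows and have a law free of $\mathbf R_1$. With $\mathbf S=\omega\mathbf R_1^{-1}$, we obtain

$$
f_t(\mathbf S):=\det(\mathbf S)^{-\omega L}\,t^{-L-1}F(\mathbf R_t)=\int U_t(\mathbf Y)\,e^{-\operatorname{Tr}(\mathbf S\mathbf Y\mathbf Y^H)}\,d\mathbf Y
$$

for some function $U_t$ of an $(L+1)\times L$ matrix $\mathbf Y$.

The integral converges absolutely for all $\mathbf S\succ0$, so it may be differentiated under the integral sign. Since $\det(\mathbf Y\mathbf Y^H)=0$, (9) gives $\mathcal Df_t=0$. This equation passes to locally uniform limits in the sense of distributions. Hence $\mathcal D\det(\mathbf S)^{-\omega L-1}=0$.

However, $\det(\mathbf S)^{-\omega L-1}$ is a positive multiple of $\int e^{-\operatorname{Tr}(\mathbf S\mathbf Y\mathbf Y^H)}d\mathbf Y$, taken over matrices of size $(L+1)\times(L+1/\omega)$. For these matrices, $\det(\mathbf Y\mathbf Y^H)>0$ almost everywhere. Applying $\mathcal D$ gives a strictly positive function, which is a contradiction. ∎

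*Part (a).* If $U$ were unbiased for $P_M$, then $U-\widehat P_M$ would be unbiased for $\Delta$ in (11).

Let primes denote the parameters of $\mathbf R_1$. At $\mathbf R_t$, the eigenvalues $\sigma_j$ are $t\sigma_1',\ldots,t\sigma_L',t^2,\ldots,t^2$. Also $|\beta_j|^2=t|\beta_j'|^2$ for $j\le L$, and $\beta_j=0$ otherwise. Therefore

$$
q_{0,L}=t^L\sigma_1'\cdots\sigma_L'+\mathcal O(t^{L+1}),
$$

and every other $q_{j,k}$ that contributes to (11) is $\mathcal O(t^{L+1})$. Since $B_{j,M}(\lambda)\to(M-1)!/\lambda^M$,

$$
t^{-L-1}\Delta(\mathbf R_t)\to\frac{M!}{(M-L)!\,\lambda^L}\det\mathbf R_1
$$

locally uniformly. This contradicts Lemma 3.

*Part (b).* By (11) and Lemma 2, the relative bias is a weighted average of the nonnegative ratios $q_{j,L}/A_{j,L}(\lambda)$.

Every $k$-subset of $\{1,\ldots,p\}$ has at least $k-r$ elements larger than $r$. Removing one such element in all possible ways gives $(k-r)q_{j,k}\le\eta_r\,q_{j,k-1}$ for $k>r$. Iterating this inequality,

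$$
A_{j,L}(\lambda)\ge q_{j,L}\sum_{i=0}^{L-r}\binom{L-r}i\Big(\frac\lambda{\eta_r}\Big)^i
=q_{j,L}\Big(1+\frac\lambda{\eta_r}\Big)^{L-r}.
$$

This proves (8). ∎

## Appendix C: Proof of Proposition 5

As before, take $\mathbf T=\mathbf I$ and $\mathbf s=\mathbf e_1$. Rescaling the data also gives $\lambda=1$.

We use the following facts on zonal polynomials $Z_\kappa$ [20, Ch. 7]. Those indexed by partitions $\kappa$ with at most $N$ parts form a basis of the symmetric polynomials in $N$ eigenvalues. A polynomial $Z_\kappa$ vanishes on matrices whose rank is less than the number of parts of $\kappa$. The polynomial $Z_{(1^m)}$ is a nonzero multiple of the elementary symmetric polynomial $e_m$. With $[n]_\kappa=\prod_{(i,j)\in\kappa}(n-i+2j-1)$,

$$
\mathbb EZ_\kappa(\mathbf W_n)=[n]_\kappa Z_\kappa(\mathbf R),\qquad
\mathbb E_{\mathbf V}Z_\kappa(\mathbf V^T\mathbf A\mathbf V)=\frac{[k]_\kappa}{[n]_\kappa}Z_\kappa(\mathbf A).
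\tag{12}
$$

In the second identity, $\mathbf A$ is symmetric, $\mathbf V$ is uniform among $n\times k$ matrices with orthonormal columns, and $\kappa$ has at most $n$ parts. Write $\operatorname{Tr}\mathbf A^m=\sum_{|\kappa|=m}c_\kappa Z_\kappa(\mathbf A)$. The coefficients $c_\kappa$ do not depend on the dimension.

We first estimate the scalar

$$
F_n(\mathbf R)=1+\mathbb E\operatorname{Tr}[\mathbf R(\mathbf W_n+\mathbf I)^{-1}],
$$

and then obtain $P_n$ by differentiation. For $n$ snapshots $\mathbf X$, let $\mathbf H=\mathbf X^T(\mathbf X\mathbf X^T+\mathbf I)^{-1}\mathbf X$ and

$$
\Psi_n(\mathbf X)=\sum_{m=0}^n\frac{e_m(\mathbf H)}{\binom nm}
=(n+1)\int_0^1\frac{\det(\mathbf X^T\mathbf X+\nu\mathbf I)}{\det(\mathbf X^T\mathbf X+\mathbf I)}\,d\nu .
\tag{13}
$$

The two expressions agree by the beta integral, because the integrand equals $\det(\nu\mathbf I+(1-\nu)\mathbf H)$.

**Lemma 4.** *For real data and $n\ge N\ge1$, we have $\mathbb E\Psi_n=F_{n+2}(\mathbf R)$.*

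*Proof:* We write down leave-$k$-out validation and continue it to $k=-2$.

*Step 1: Leaving out $k$ snapshots.* Let $1\le k<n$, and let $J$ be a set of $k$ columns. Woodbury's identity gives

$$
(\mathbf I-\mathbf H_{JJ})^{-1}=\mathbf I+\mathbf X_J^T(\mathbf X_{J^c}\mathbf X_{J^c}^T+\mathbf I)^{-1}\mathbf X_J .
$$

The normalized trace of this matrix has mean $F_{n-k}$. By rotational invariance and (12), so does

$$
\varphi_{n,k}(\mathbf X):=\frac1k\,\mathbb E_{\mathbf V}\operatorname{Tr}(\mathbf I-\mathbf V^T\mathbf H\mathbf V)^{-1}
=1+\sum_{m\ge1}\sum_{|\kappa|=m}\frac{c_\kappa[k]_\kappa}{k\,[n]_\kappa}Z_\kappa(\mathbf H),
\tag{14}
$$

where $\kappa$ has at most $N$ parts.

*Step 2: Continuation in $k$.* Replace $\mathbf R$ by $t\mathbf R$ in $\mathbb E\varphi_{n,k}=F_{n-k}$, and compare Taylor coefficients at $t=0^+$. This is legitimate because, by Step 1, all $t$-derivatives of the integrands are bounded by polynomials in the data.

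Each coefficient on the right is a polynomial in $n-k$. Each coefficient on the left involves finitely many terms of (14). It is polynomial in $k$ and rational in $n$, with no pole for $n\ge N$. The two agree for all integers $n\ge N$ and $1\le k<n$, so they agree identically.

Now set $k=-2$. The factor of $[-2]_\kappa$ at the box $(1,2)$ is zero, so only the partitions $(1^m)$ remain. Thus (14) becomes the finite sum

$$
\psi_n(\mathbf X)=1+\sum_{m=1}^N\frac{\theta_m\,e_m(\mathbf H)}{n(n-1)\cdots(n-m+1)},
$$

where $\theta_m$ is a multiple of $c_{(1^m)}$ that depends on neither $n$ nor $N$. We conclude that $\mathbb E\psi_n$ and $F_{n+2}$ have the same Taylor series in $t$.

*Step 3: From series to functions.* For a matrix $\mathbf Y$ of $n+3$ snapshots and a uniform $\mathbf V$ of size $(n+3)\times n$, let

$$
h(t,\mathbf Y)=\mathbb E_{\mathbf V}\psi_n(\sqrt t\,\mathbf Y\mathbf V)-\varphi_{n+3,1}(\sqrt t\,\mathbf Y).
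$$

Both terms are averages of rational functions of $t$ whose poles lie in $(-\infty,-\|\mathbf Y\|^{-2}]$. Hence $h$ is analytic in $t$ on a neighborhood of $[0,\infty)$.

Each Taylor coefficient of $h$ at zero is a polynomial in $\mathbf Y$ that depends only on $\mathbf Y\mathbf Y^T$. By Step 2, it has mean zero for every $\mathbf R$. It therefore vanishes, by completeness. Thus $h\equiv0$, and taking the mean at $t=1$ gives $\mathbb E\psi_n=F_{n+2}$.

*Step 4: The constants.* Apply this identity in dimension $a\le n$ with $\mathbf R=t\mathbf I_a$, and let $t\to\infty$. The mean of an inverse Wishart matrix gives

$$
1+\sum_{m=1}^a\frac{\theta_m\binom am}{n(n-1)\cdots(n-m+1)}=\frac{n+1}{n+1-a},\qquad a=1,\ldots,n .
$$

This triangular system has a unique solution. The beta integral in (13), with $\mathbf H$ a projection of rank $a$, shows that $\theta_m=m!$ solves it. Hence $\psi_n=\Psi_n$. It also follows that $c_{(1^m)}\ne0$ for all $m$. ∎

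*Part (b).* Let $\mathbf D_\epsilon=\operatorname{diag}(\sqrt\epsilon,1,\ldots,1)$. With $\mathbf d$, $\mathbf G$ and $Q$ computed from $n$ snapshots, block inversion gives

$$
F_n(\mathbf D_\epsilon\mathbf R\mathbf D_\epsilon)-F_n(\mathbf D_0\mathbf R\mathbf D_0)
=\epsilon\,\mathbb E\frac{\mathbf w_n^T\mathbf R\mathbf w_n}{1+\epsilon\,\mathbf d^T\mathbf G\mathbf d}.
\tag{15}
$$

Since $\mathbf X^T\mathbf D_\epsilon^2\mathbf X=\mathbf K+\epsilon\mathbf d\mathbf d^T$, the matrix determinant lemma gives

$$
\Psi_n(\mathbf D_\epsilon\mathbf X)-\Psi_n(\mathbf D_0\mathbf X)
=\frac{\epsilon\,(n+1)}{1+\epsilon\,\mathbf d^T\mathbf G\mathbf d}\int_0^1(1-\nu)\,Q(\nu,1)\,d\nu .
\tag{16}
$$

Apply Lemma 4 in dimensions $N$ and $N-1$. It shows that the mean of (16) with $n=L-2$ equals (15) with $n=L$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence proves (b).

*Part (a).* The ridge weights are smooth functions of the data, with derivatives of polynomial growth. Existence for $L\ge N$ therefore follows from Proposition 4.

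Now let $L<N$. The coefficient of $t^m$ in $F_n(t\mathbf R)$ is

$$
f_{n,m}(\mathbf R)=(-1)^{m-1}\mathbb E\operatorname{Tr}(\mathbf R\mathbf W_n^{m-1}).
$$

Consider the coefficient of $Z_{(1^{L+1})}$ in $f_{n,L+1}$. It is a polynomial in $n$ of degree at most $L$. Since $\mathbf W_n/n\to\mathbf R$ with all moments, its $n^L$ coefficient is $(-1)^Lc_{(1^{L+1})}\ne0$.

This polynomial vanishes at $n=0,\ldots,L-1$. Indeed, the rotational average of $\mathbf x_{n+1}^T\mathbf W_n^L\mathbf x_{n+1}$ is a symmetric polynomial in the eigenvalues of $\mathbf W_{n+1}$. By (12), its mean involves only partitions with at most $n+1$ parts. These $L$ roots exhaust the degree, so the polynomial is nonzero at $n=L$.

By (15), the coefficient of $t^m$ in $P_L$ at the CM $t\mathbf R$ is $\partial_\epsilon f_{L,m}(\mathbf D_\epsilon\mathbf R\mathbf D_\epsilon)|_{\epsilon=0}$. Expand it in zonal polynomials. Each term whose partition has at most $L$ parts has an unbiased estimator, namely a multiple of $\partial_\epsilon Z_\kappa(\mathbf D_\epsilon\mathbf W_L\mathbf D_\epsilon)|_{\epsilon=0}$. For $m\le L+1$, the only other partition is $(1^{L+1})$.

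Subtract these estimable terms from $P_L$. At $t\mathbf R$, the remainder is

$$
c\,t^{L+1}\sum_{|I|=L+1,\ 1\in I}\det\mathbf R_{II}+\mathcal O(t^{L+2}),\qquad c\ne0,
$$

uniformly over bounded sets of $\mathbf R$. Taking $\mathbf R=\operatorname{diag}(\mathbf R_1,t\mathbf I)$ shows that Lemma 3 applies to this remainder. Hence $P_L$ has no unbiased estimator. ∎

## Appendix D: Proof of Proposition 6

For $L<N$, take $\tau\equiv1$ and apply Proposition 2. For $L\ge N$, we use the degree argument of Halmos [21].

Fix $\mathbf R$. Let $\tau=b$ with probability $\vartheta$ and $\tau=a$ otherwise, where $0<a<b$. The mean of any integrable function of $L$ snapshots is a polynomial in $\vartheta$ of degree at most $L$.

Let $h_n$ be the mean of $\mathbf w^H\mathbf R\mathbf w$ given that exactly $n$ textures equal $b$. The mean output power is a polynomial in $\vartheta$ whose $\vartheta^{L+1}$ coefficient is

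$$
(b-a)\sum_{n=0}^L(-1)^{L-n}\binom Lnh_n .
\tag{17}
$$

It suffices to make (17) nonzero. As $a\to0$, dominated convergence gives $h_n\to P_n(\epsilon)$ with $\epsilon=\lambda/b$, where $P_0$ is constant.

Now let $\epsilon\to0$ in Lemma 2, noting that $A_{j,n}\le A_{0,n}$ and $B_{j,n}\le B_{0,n}$.

- For $1\le n<p$, both $A_{0,n}(\epsilon)$ and $B_{0,n}(\epsilon)$ stay bounded.
- For $n>p$, they are $\mathcal O(\epsilon^{n-p})$ and $\mathcal O(\epsilon^{p-n})$, so their product stays bounded.
- For $n=p$, we have $A_{0,p}(0)>0$ and $B_{0,p}(\epsilon)\to\infty$.

Since $\beta_0\ne0$ and $p\le L$, exactly one of $P_0(\epsilon),\ldots,P_L(\epsilon)$ diverges. Hence (17) is nonzero for $b$ large and then $a$ small. ∎
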